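# Matrix Recovery without Knowing the Weights: A Greedy Algorithm and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace prior information is often used in low-rank matrix recovery by weighting the unknown matrix on both sides. Weights do not change the rank, but they change the restricted isometry property (RIP) of the measurement operator. We ask what can be done when good weights exist but are not given. We propose a greedy algorithm of search rank $s$ that converges linearly to a matrix of rank $r$ whenever some weights bring the RIP constant around that matrix below $1/(1+\sqrt{r/s})$. The algorithm never sees these weights. We then show that no polynomial-time algorithm tolerates a larger constant, assuming that planted homogeneous quadratic equations are hard to solve. Thus a constant known as the landscape threshold of factorized methods becomes the computational threshold of the problem itself. For the usual constant of order $2r$, the threshold lies between $0.5$ and $0.525$, while anything below $1/\sqrt2$ suffices when the weights are given. Finally, explicit weights come within a factor $3$ of the best RIP constant, and under the same assumption this factor is optimal.

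## I. Introduction

Matrix recovery is the task of finding $X\in\mathbb R^{n\times n}$ of rank $r$ from measurements $y=\mathcal A(X)\in\mathbb R^p$. Its ideal form is

$$\min_Z\ \operatorname{rank}(Z)\quad\text{s.t.}\quad y=\mathcal A(Z).\tag{1}$$

When $\mathcal A$ satisfies the RIP, this problem is solved by nuclear norm minimization [2] and by greedy methods such as ADMiRA [3].

Fazael Ardakani, Daei and Haddadi [1] build positive definite weights $Q_u,Q_v$ from estimates of the column and row spaces of $X$. They run a greedy method on the operator

$$\mathcal B(Z)=\mathcal A(Q_u^{-1}ZQ_v^{-1})\tag{2}$$

and state a convergence guarantee under $\delta_{4r}(\mathcal B)<0.4782$. Their weights are chosen heuristically, and the optimal choice is left open.

Since invertible weights preserve rank, all the operators (2) describe the same problem (1). The RIP constant that belongs to the problem is therefore the smallest one over all weights. We call it the *optimally weighted constant* $\delta^\star$. The hypothesis of [1] says that $\delta^\star$ is small, and the prior serves to supply weights that witness this. We ask:

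*If $\delta^\star$ is small but no weights are supplied, can $X$ still be recovered efficiently? Can the weights themselves be found?*

### A. Contributions

1. *A greedy algorithm that needs no prior.* It converges linearly, from the zero matrix, if $\delta^\star<\delta_{\rm c}:=1/(1+\sqrt{r/s})$. The rate does not depend on the dimension, the weights or the condition number of $X$. In particular, whenever the hypothesis of [1] holds, $X$ can be recovered without the prior.
2. *A matching lower bound.* A polynomial-time algorithm for $\delta^\star\le\delta_{\rm c}+\varepsilon$ would solve planted quadratic systems with a nearly linear number of equations. The match is exact for the RIP around $X$ (Definition 1). For the RIP of order $r+s$, a small gap remains (Table I).
3. *The best computable weights.* A closed formula gives weights with constant at most $3\delta^\star$. Any smaller factor would solve the same quadratic systems.

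### B. Related Works and Key Differences

Cai and Zhang in [4] prove that nuclear norm minimization succeeds if $\delta_{tr}<\sqrt{1-1/t}$ with $t\ge4/3$, and that this condition is sharp for that program. Applied to (2), it is our benchmark for given weights. The works [5]–[7] tune weights to known principal angles. Here neither subspaces nor angles are known.

The constant $\delta_{\rm c}$ is due to Zhang [8], who showed that it is the threshold for spurious second-order critical points in the positive semidefinite factorized problem. McRae and Zhang in [9] prove this for general matrices. After a change of variables, their theorem already shows that exact second-order critical points recover $X$ when $\delta^\star_{r+s}<\delta_{\rm c}$. Our Theorem 1 adds an algorithm with a global linear rate that is uniform over the weights. Its curvature test direction is standard, see [10]. Rates free of the condition number of $X$ are known under the ordinary RIP [11].

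The examples in [8], [9] defeat local search, and [9] asks whether the gap between $1/2$ and $1/\sqrt2$ is fundamental. Our lower bound contains the same two-dimensional extremal form as those examples, but hides it from all efficient algorithms. It shows that most of this gap is the cost of not knowing the weights.

Kelner et al. in [15] study sparse regression with an unknown diagonal rescaling, and give evidence for a quadratic gap in sample complexity. They and Buhai et al. [16] reduce from models with a negative covariance spike, and we borrow that idea. Our subject is the exact isometry constant under two-sided weights.

Our explicit weights are a matrix form of column equilibration [12]. They are related to the weighted trace norm [13] and to one step of operator scaling [14].

### C. Outline and Notations

Section II describes the algorithm, Section III states the results, and Section IV evaluates the thresholds. All proofs are in the appendices.

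We write $\mathcal A(Z)_i=\langle A_i,Z\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm, $\sigma_j$ the $j$th largest singular value, and $\dagger$ the pseudo-inverse. *Weights* are pairs $Q=(Q_u,Q_v)$ of positive definite matrices, and $\|Z\|_Q:=\|Q_uZQ_v\|$. Throughout, $1\le r\le s\le n$. Running times count real arithmetic operations, with eigendecompositions and roots of cubics as primitives. Algorithms may be randomized.

## II. Algorithm Formulation

The algorithm first forms the marginal Gram matrices

$$P_u=\sum_{i=1}^pA_iA_i^T,\qquad P_v=\sum_{i=1}^pA_i^TA_i.\tag{3}$$

Their square roots serve as rough weights. The quality of these weights affects the rate of convergence, but not the threshold.

Each iteration then tries three moves and keeps the one with the smallest residual. Two are least squares fits, on the current column space and on the current row space. The third follows the direction of most negative curvature, which lets a new rank-one atom replace a weak one.

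**Algorithm 1**

*Input:* $\mathcal A$, $y$, search rank $s$.

1. Set $\mathcal B=\mathcal A(P_u^{-1/2}\cdot P_v^{-1/2})$ and $Z=0$.
2. For $j=1,2,\dots$:
   - Take an SVD $Z=U\Sigma V^T$ with $U,V\in\mathbb R^{n\times s}$. Set $L=U\Sigma^{1/2}$, $R=V\Sigma^{1/2}$ and $w=y-\mathcal B(Z)$.
   - Let $Z_1$ minimize $\|y-\mathcal B(\cdot)\|$ over the matrices $UM$, and let $Z_2$ minimize it over the matrices $MV^T$.
   - Let $(E,F)$ maximize
   $$q(E,F)=2\langle w,\mathcal B(EF^T)\rangle-\|\mathcal B(ER^T+LF^T)\|^2$$
   over $E,F\in\mathbb R^{n\times s}$ with $\|E\|^2+\|F\|^2=1$.
   - Let $Z_3$ minimize $\|y-\mathcal B(\cdot)\|$ along the curve $(L+tE)(R+tF)^T$, $t\in\mathbb R$.
   - Replace $Z$ by the best of $Z_1,Z_2,Z_3$, and output $\widehat X^j=P_u^{-1/2}ZP_v^{-1/2}$.

Besides the SVD, an iteration costs two least squares problems, one eigenvector of a matrix of size $2ns$, and the minimization of one scalar quartic.

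## III. Main Results

**Definition 1.** The RIP constant of $(\mathcal A,Q)$ on a set $\mathcal C$ is the least $\delta$ such that, for some $c>0$,

$$(1-\delta)\|Z\|_Q^2\le c\,\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_Q^2\qquad\text{for all }Z\in\mathcal C.\tag{4}$$

When $\mathcal C$ is the set of matrices of rank at most $k$, we denote it by $\delta_k(\mathcal A,Q)$. This is the usual constant of the operator (2) after the best scalar normalization. For $X$ of rank $r$, the constant *around $X$*, denoted $\delta_{X,s}(\mathcal A,Q)$, is the one on

$$\mathcal C_s(X)=\{Z:\ \operatorname{rank}[X,\,Z]\le r+s,\ \ \operatorname{rank}[X^T,\,Z^T]\le r+s\}.$$

The infima over all weights are denoted $\delta_k^\star(\mathcal A)$ and $\delta^\star_{X,s}(\mathcal A)$.

The set $\mathcal C_s(X)$ is the matrix analogue of the supports made of the true support and $s$ further indices. It contains all matrices of rank at most $s$, and its elements have rank at most $r+s$. Hence

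$$\delta_s^\star\le\delta_{X,s}^\star\le\delta_{r+s}^\star.\tag{5}$$

We begin by relating the weights (3) to the unknown ones.

**Lemma 1.** *Let $\delta_1(\mathcal A,Q)\le\delta<1$ and $\kappa=\frac{1+\delta}{1-\delta}$. Then $P_u,P_v$ are positive definite, and $Q_uP_u^{-1/2}$ and $Q_vP_v^{-1/2}$ have condition numbers at most $\sqrt\kappa$. Consequently, for every $k$ with $\delta_k^\star<1$,*

$$\delta_k\big(\mathcal A,(P_u^{1/2},P_v^{1/2})\big)\le\frac{3\delta_k^\star+(\delta_k^\star)^3}{1+3(\delta_k^\star)^2}\le3\delta_k^\star.\tag{6}$$

Proof. See Appendix A.

Algorithm 1 avoids the loss in (6).

**Theorem 1.** *Let $y=\mathcal A(X)+e$ with $\operatorname{rank}X=r$. Suppose that some weights $Q$, scaled so that $c=1$, satisfy (4) on $\mathcal C_s(X)$ with*

$$\delta<\delta_{\rm c}=\frac1{1+\sqrt{r/s}}.$$

*Put $\kappa=\frac{1+\delta}{1-\delta}$, $\gamma=(1-\delta)\sqrt{s/r}-\delta>0$ and $C=\sqrt\kappa\,(1+2/\gamma)$. Then the iterates of Algorithm 1 satisfy*

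$$\|\widehat X^j-X\|_Q\le\sqrt\kappa\,\big(\rho^j\|X\|_Q+6C\|e\|\big),\qquad\rho^2=1-\frac1{12\,r\kappa^4C^2}.$$

Proof. See Appendix B.

Our lower bounds are reductions from the following problem.

**Assumption 1 (planted quadratic equations).** Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $N=m\lceil\log m\rceil^3$. Given $u$, let $\Gamma_1,\dots,\Gamma_N$ be independent standard Gaussian $m\times m$ matrices conditioned on $u^T\Gamma_iu=0$. There is no polynomial-time algorithm that, for all large $m$, finds from the $\Gamma_i$ a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\ge1/2$ with probability at least $1/2$.

Evidence for this assumption is given in Remark 3.

**Theorem 2.** *Fix $r\le s$ and $\varepsilon>0$, and let Assumption 1 hold. Consider inputs $(\mathcal A,y)$ with $y=\mathcal A(X)$ and $\operatorname{rank}X=r$. Under either promise below, no polynomial-time algorithm achieves $\|\widehat X-X\|\le\|X\|/4$ with probability at least $2/3$ on all such inputs.*

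*(a) $\delta^\star_{X,s}(\mathcal A)\le\delta_{\rm c}+\varepsilon$.*

*(b) $\delta_{r+s}^\star(\mathcal A)\le\frac{\kappa_\beta-1}{\kappa_\beta+1}+\varepsilon$, where $\beta\in(0,1)$ is any fixed number,*

$$\kappa_\beta=\max\Big\{\frac{1+\beta}\beta\sqrt{\frac sr},\ \frac{\lambda_\beta}{1-\beta}\Big\},$$

*and $\lambda_\beta$ is the larger root of $\lambda^2-(2+\beta^2r/s)\lambda+1-\beta^2$.*

Proof. See Appendix D.

Under Assumption 1, Theorems 1 and 2(a) identify $\delta_{\rm c}$ as the exact polynomial-time threshold for $\delta^\star_{X,s}$, for every $r\le s$. The next result settles the corresponding question for the weights.

**Theorem 3.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$, and let Assumption 1 hold. No polynomial-time algorithm returns, for every $\mathcal A$ with $\delta_k^\star(\mathcal A)<1$ and with probability $1-o(1)$ as $n\to\infty$, weights $Q$ with $\delta_k(\mathcal A,Q)\le(3-\varepsilon)\delta_k^\star(\mathcal A)$.*

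Proof. See Appendix E.

The instances in Theorem 3 have $\delta_k^\star\to0$. They show that the factor $3$ in (6) is optimal, but not that the middle expression is optimal at each fixed $\delta_k^\star$.

**Remark 1 (when a prior is needed).** The good weights in Theorem 2 are the single-weight matrices of [1], built from the exact subspaces of $X$. Given these weights, nuclear norm minimization solves the hard instances of Table I. Without them, no efficient method does. So weights can lower the RIP constant, and a prior can have real computational value. The inequality $\delta(\mathcal A)\le\delta(\mathcal B)$ in [1, Lemma 1] is valid only for the upper isometry bound, as $\mathcal A(Z)=\operatorname{vec}(Q_uZQ_v)$ shows.

**Remark 2 (methods that commute with weighting).** Suppose that a method's output on $(\mathcal B,y)$ is distributed as $Q_u\widehat XQ_v$, where $\widehat X$ is its output on $(\mathcal A,y)$. Any RIP guarantee for this method then also holds with unknown weights, in the norm $\|\cdot\|_Q$. The weights in Theorem 2 have bounded condition number. Hence, under Assumption 1, no such method reaches every fixed accuracy in polynomial time for all operators with ordinary constant $\delta_{2r}\le0.525$. To reach $1/\sqrt2$, a method must use the Euclidean structure in which the RIP holds, as the nuclear norm does.

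**Remark 3 (evidence for Assumption 1).** The known polynomial-time methods for such systems need on the order of $m^2$ equations [17], [18]. Hsieh and Kothari [17] prove low-degree and degree-four sum-of-squares lower bounds up to nearly that order for closely related problems.

Our model is the spiked Wishart model with spike $uu^T$ and strength tending to $-1$. A vector $\hat u$ as in Assumption 1 would distinguish it from unconditioned Gaussian matrices, through the variance of $\hat u^T\Gamma\hat u$ on fresh equations. By the formula of [19], the squared norm of the likelihood ratio truncated to degree $D$ is

$$\sum_{j\le D/2}\binom{N/2+j-1}{j}\,\mathbb E\langle u,u'\rangle^{4j},$$

where $u'$ is an independent copy of $u$. For $1\le j\le N/2$, the $j$th term is at most $(eN/j)^j(4j/m)^{2j}=(16ejN/m^2)^j$. The sum thus tends to $1$ for $D=o(m/\log^3m)$, so polynomials of such degree cannot detect $u$. This supports the assumption but does not prove it.

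## IV. Numerical Comparison

Table I evaluates the results for the RIP of order $k=r+s$. Its entries come from the formulas above, not from simulation. Sufficient conditions are rounded down, and hardness bounds are rounded up.

**Table I.** Thresholds on $\delta_k^\star$.

| $k$ | Weights (3), then [4] | Algorithm 1 | Hard by Theorem 2(b) | Weights given, then [4] |
|---|---|---|---|---|
| $2r$ | 0.285 | 0.500 | 0.525 | 0.707 |
| $3r$ | 0.364 | 0.585 | 0.597 | 0.816 |
| $4r$ | 0.412 | 0.633 | 0.641 | 0.866 |

The hardness column uses $\beta=0.453,\ 0.555,\ 0.612$. These give $\kappa_\beta<3.2076,\ 3.9624,\ 4.5667$, respectively. We do not know the exact threshold inside the remaining intervals.

For $k=tr$ with $t\ge2$, combine (5) with Theorem 1 for $s=k-r$ and Theorem 2(a) for $s=k$. The critical value of the condition number $\frac{1+\delta_k^\star}{1-\delta_k^\star}$ then lies between

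$$1+2\sqrt{t-1}\qquad\text{and}\qquad1+2\sqrt t.$$

With given weights, anything below $(\sqrt t+\sqrt{t-1})^2\approx4t$ is tolerated. Losing the weights therefore reduces the tolerable condition number to about the square root of this benchmark.

## Appendix A: Proof of Lemma 1

Scale $Q$ so that $c=1$. For $a\in\mathbb R^n$ and the standard basis $e_1,\dots,e_n$,

$$a^TP_ua=\sum_j\|\mathcal A(ae_j^T)\|^2,\qquad\sum_j\|ae_j^T\|_Q^2=\|Q_ua\|^2\|Q_v\|^2.$$

Applying (4) to each term gives

$$(1-\delta)\|Q_v\|^2Q_u^2\preceq P_u\preceq(1+\delta)\|Q_v\|^2Q_u^2.$$

So $P_u$ is positive definite, and $S_u:=Q_uP_u^{-1/2}$ has condition number at most $\sqrt\kappa$. The same argument applies to $S_v:=Q_vP_v^{-1/2}$.

Since $Q_uZQ_v=S_u(P_u^{1/2}ZP_v^{1/2})S_v^T$, the ratio $\|Z\|_Q^2/\|P_u^{1/2}ZP_v^{1/2}\|^2$ varies by a factor of at most $\kappa^2$. If $\delta_k(\mathcal A,Q)\le\delta$, then $\|\mathcal A(Z)\|^2/\|P_u^{1/2}ZP_v^{1/2}\|^2$ varies by a factor of at most $\kappa^3$ on matrices of rank at most $k$. This corresponds to the constant

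$$\frac{\kappa^3-1}{\kappa^3+1}=\frac{3\delta+\delta^3}{1+3\delta^2}.$$

Letting $\delta\downarrow\delta_k^\star$ proves (6). ∎

## Appendix B: Proof of Theorem 1

We analyze one iteration in the coordinates of the unknown weights.

Replacing $Q$ by $(aQ_u,Q_v/a)$, we may assume that $S_u$ and $S_v$ have the same least singular value. Multiplying $P_u$ and $P_v$ by a common constant does not change the outputs $\widehat X^j$, so we may assume that this value is $1$. By Lemma 1, all singular values of $S_u$ and $S_v$ then lie in $[1,\sqrt\kappa]$. Put

$$\bar{\mathcal B}=\mathcal A(Q_u^{-1}\cdot Q_v^{-1}),\qquad\bar X=Q_uXQ_v,\qquad\bar Z=S_uZS_v^T,\qquad D=\bar X-\bar Z.$$

Then $\mathcal B(M)=\bar{\mathcal B}(S_uMS_v^T)$ for all $M$, and $w=\bar{\mathcal B}(D)+e$.

Let $\mathcal S$ be the space of matrices with columns in $\operatorname{col}\bar X+\operatorname{col}\bar Z$ and rows in $\operatorname{row}\bar X+\operatorname{row}\bar Z$, and let $\mathcal P_{\mathcal S}$ be the orthogonal projection onto it. Since $\operatorname{rank}\bar Z\le s$, we have $Q_u^{-1}\mathcal SQ_v^{-1}\subset\mathcal C_s(X)$. Hence the operator $H=\mathcal P_{\mathcal S}\bar{\mathcal B}^*\bar{\mathcal B}$ on $\mathcal S$ has spectrum in $[1-\delta,1+\delta]$.

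Let $\Pi,\Pi'$ project onto the column and row spaces of $\bar Z$, and define

$$G=\mathcal P_{\mathcal S}\bar{\mathcal B}^*w,\qquad G_\perp=(I-\Pi)G(I-\Pi'),\qquad g=\|G_\perp\|_{\rm op},\qquad\sigma=\sigma_s(\bar Z).$$

Note that $\operatorname{rank}G_\perp\le r$. Let $\Delta\ge0$ be the decrease of $\|w\|^2$ in this iteration.

*Step 1: the least squares moves.* The matrix $\Pi G/(1+\delta)$ lies in $\mathcal S$. Adding it to $\bar Z$ does not enlarge the column space, and it decreases $\|w\|^2$ by at least $\|\Pi G\|^2/(1+\delta)$. The move $Z_1$ does at least as well. The same holds for $G\Pi'$ and $Z_2$. Therefore

$$\|G-G_\perp\|^2\le\|\Pi G\|^2+\|G\Pi'\|^2\le2(1+\delta)\Delta.\tag{7}$$

*Step 2: the curvature move.* We claim that

$$\big(g-(1+\delta)\sigma\big)_+^2\le(1+\delta)\kappa^4\Delta.\tag{8}$$

We may assume $g>(1+\delta)\sigma$. Let $(a,b)$ be a top singular pair of $G_\perp$, and put $\bar L=S_uL$, $\bar R=S_vR$. There are $\alpha,\alpha'\in\mathbb R^s$ with

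$$\alpha^T\alpha'=1,\qquad\|\bar R\alpha\|^2=\|\bar L\alpha'\|^2=\sigma,\qquad\|\alpha\|^2,\|\alpha'\|^2\le\kappa.$$

If $\sigma=0$, take $\alpha=\alpha'=e_s$. Otherwise, let $(u,v)$ be the $s$th singular pair of $\bar Z$, and take $\alpha=\sqrt\sigma\,\bar R^\dagger v$ and $\alpha'=\sqrt\sigma\,\bar L^\dagger u$. Then $\alpha^T\alpha'=\sigma v^T\bar Z^\dagger u=1$. The norm bounds follow from $\sigma_s(\bar L)^2,\sigma_s(\bar R)^2\ge\sigma_s(Z)\ge\sigma/\kappa$.

Set $E_0=S_u^{-1}a\alpha^T$ and $F_0=S_v^{-1}b\alpha'^T$. Then $\|E_0\|^2+\|F_0\|^2\le2\kappa$, and

$$S_uE_0F_0^TS_v^T=ab^T,\qquad S_u(E_0R^T+LF_0^T)S_v^T=a(\bar R\alpha)^T+(\bar L\alpha')b^T.$$

Both matrices lie in $\mathcal S$. The second has squared norm $2\sigma$, because $a$ is orthogonal to $\operatorname{col}\bar Z$. Thus $q(E_0,F_0)\ge2g-2(1+\delta)\sigma$, and the pair chosen by the algorithm satisfies

$$\lambda:=q(E,F)\ge\frac{g-(1+\delta)\sigma}\kappa.$$

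The average of the squared residuals at the points $t$ and $-t$ of the curve equals

$$\|w\|^2-t^2\lambda+t^4\|\mathcal B(EF^T)\|^2.$$

The matrix $EF^T$ has rank at most $s$ and norm at most $1/2$, so $\|\mathcal B(EF^T)\|^2\le(1+\delta)\kappa^2/4$. Optimizing over $t$ gives $\Delta\ge\lambda^2/((1+\delta)\kappa^2)$, which proves (8).

*Step 3: a small decrease forces a small residual.* Let $G_0\in\mathcal S$ be $G_\perp$ with its singular values clipped at $(1+\delta)\sigma$. By (7) and (8),

$$\|G-G_0\|^2\le(1+\delta)(2+r\kappa^4)\Delta.$$

Since $HD=G-\mathcal P_{\mathcal S}\bar{\mathcal B}^*e$, it follows that

$$\xi:=\|HD-G_0\|\le\sqrt{1+\delta}\,\Big(\sqrt{3r\kappa^4\Delta}+\|e\|\Big).\tag{9}$$

The spectrum of $H^{-1}$ lies within $\delta/(1-\delta^2)$ of $1/(1-\delta^2)$. Hence

$$\Big\|D-\frac{G_0}{1-\delta^2}\Big\|\le\frac\xi{1-\delta}+\frac{\delta\|G_0\|}{1-\delta^2}.\tag{10}$$

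The left side is the distance from the rank-$r$ matrix $\bar X$ to $\bar Z+G_0/(1-\delta^2)$. Let $\nu_1\ge\dots\ge\nu_r$ be the leading singular values of $G_0/(1+\delta)$, so that $\nu_i\le\sigma$. The matrices $\bar Z$ and $G_0$ have orthogonal column spaces and orthogonal row spaces. The ordered singular values of $\bar Z+G_0/(1-\delta^2)$ therefore dominate the list

$$\underbrace{\sigma,\dots,\sigma}_{s},\ \nu_1,\dots,\nu_r.$$

As $r\le s$, the Eckart–Young theorem gives

$$\Big\|D-\frac{G_0}{1-\delta^2}\Big\|^2\ge(s-r)\sigma^2+\sum_i\nu_i^2\ge\frac sr\cdot\frac{\|G_0\|^2}{(1+\delta)^2}.\tag{11}$$

Combining (10) and (11) yields $\gamma\|G_0\|\le(1+\delta)\xi$, so $\|HD\|\le(1+2/\gamma)\xi$. Also, $\|\bar{\mathcal B}(D)\|^2=\langle D,HD\rangle\le\|HD\|^2/(1-\delta)$. With (9) and $C\ge1$, we obtain

$$\|w\|\le C\sqrt{3r\kappa^4\Delta}+2C\|e\|.$$

*Step 4: iteration.* If $\|w\|\ge4C\|e\|$, the last inequality gives $\Delta\ge(1-\rho^2)\|w\|^2$. The residual never increases, so after $j$ iterations it is at most $\max\{\rho^j\|y\|,4C\|e\|\}$. The theorem now follows from

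$$\|y\|\le\sqrt{1+\delta}\,\|X\|_Q+\|e\|,\qquad\sqrt{1-\delta}\,\|\widehat X^j-X\|_Q\le\|y-\mathcal A(\widehat X^j)\|+\|e\|.\qquad∎$$

## Appendix C: An Isometry Property of the Planted Equations

**Lemma 2.** *Take $N'\ge m\log m$ of the equations in Assumption 1, and put $\mathcal G(M)=(\langle\Gamma_i,M\rangle)_{i\le N'}/\sqrt{N'}$. Then $\mathcal G(uu^T)=0$. For every fixed $\ell$, with probability $1-o(1)$,*

$$\|\mathcal G(M)\|^2=\|M\|^2-(u^TMu)^2+o(1)\|M\|^2$$

*uniformly over matrices $M$ of rank at most $\ell$.*

*Proof.* Write $\Gamma_i=\Gamma_i'-\langle\Gamma_i',uu^T\rangle uu^T$, where the $\Gamma_i'$ are standard Gaussian. Then $\langle\Gamma_i,M\rangle=\langle\Gamma_i',M'\rangle$ with $M'=M-(u^TMu)uu^T$. This matrix has rank at most $\ell+1$ and squared norm $\|M\|^2-(u^TMu)^2$.

By [20, Theorem 2.3], for each fixed $\tau>0$ there is a constant $C_\tau$ such that a normalized Gaussian operator with $N'\ge C_\tau(\ell+1)m$ rows preserves the squared norms of all such matrices within $1\pm\tau$, with probability $1-o(1)$. Since $N'/m\to\infty$, the claim follows. ∎

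## Appendix D: Proof of Theorem 2

*The instance.* Build $\mathcal G$ from all $N$ equations. Fix $\beta\in(0,1)$, and put

$$\omega=\beta\sqrt{r/s}<1,\qquad n=rm,\qquad k=r+s.$$

Split $Z\in\mathbb R^{n\times n}$ into $m\times m$ blocks $Z^{ij}$, and let $Z^{\rm av}=\frac1r\sum_iZ^{ii}$. Define $\mathcal A$ by stacking the linear maps that appear in the sum of squares

$$\|\mathcal A(Z)\|^2=(1-\beta^2)K(Z)+\frac{\beta^2}s(\operatorname{tr}Z)^2,$$

$$K(Z)=(1-\omega)\sum_{i,j}\|\mathcal G(Z^{ij})\|^2+\omega\|Z-I_r\otimes Z^{\rm av}\|^2+\omega r\|\mathcal G(Z^{\rm av})\|^2.$$

The target is $X=I_r\otimes uu^T$, an orthogonal projection of rank $r$. We have $K(X)=0$, so the only nonzero measurement of $X$ is $\beta r/\sqrt s$. Both $\mathcal A$ and $y=\mathcal A(X)$ can thus be computed without knowing $u$.

Let $T$ be the $r\times r$ matrix with entries $u^TZ^{ij}u$, and let $T^\circ$ be its traceless part. If $\operatorname{rank}Z\le k$, then all $Z^{ij}$ and $Z^{\rm av}$ have rank at most $rk$. By Lemma 2, with probability $1-o(1)$ and uniformly over such $Z$,

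$$K(Z)=\|Z\|^2-\|T\|^2+\omega\|T^\circ\|^2+o(1)\|Z\|^2.\tag{12}$$

*The hidden weights.* Take $Q_u=Q_v=\sqrt\omega\,X+(I-X)$, and let $M=Q_uZQ_v$. Split $M$ into four blocks according to $\operatorname{col}X$ and its orthogonal complement, so that $M_{11}=\omega T$. Put

$$z=\frac{\operatorname{tr}M_{11}}{\sqrt r},\qquad d=\frac{\operatorname{tr}M_{22}}{\sqrt s},\qquad h=\|M_{11}^\circ\|^2+\|M_{12}\|^2+\|M_{21}\|^2.$$

Then $\|Z\|_Q^2=\|M\|^2=h+z^2+\|M_{22}\|^2$. By (12), we have $\|\mathcal A(Z)\|^2=\Phi(M)+o(1)\|M\|^2$, where

$$\Phi(M)=\frac{1-\beta^2}\omega\,h+(1-\beta^2)\|M_{22}\|^2+(z+\beta d)^2.\tag{13}$$

*Promise (a).* Choose $\beta=\delta_{\rm c}$, for which $\omega=1-\beta$. If $Z\in\mathcal C_s(X)$, then $\operatorname{rank}M_{22}\le s$, so $h':=\|M_{22}\|^2-d^2\ge0$. Now

$$\Phi(M)=(1+\beta)h+(1-\beta^2)h'+z^2+d^2+2\beta zd,\qquad\|M\|^2=h+h'+z^2+d^2.$$

Therefore $(1-\beta)\|M\|^2\le\Phi(M)\le(1+\beta)\|M\|^2$, and $\delta^\star_{X,s}\le\delta_{\rm c}+o(1)$.

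*Promise (b).* Let $\beta$ be arbitrary and $\operatorname{rank}M\le k$. For the upper bound, put $d'=d\sqrt{s/k}$, so that $d'^2\le\|M_{22}\|^2$. The quadratic form

$$(1-\beta^2)d'^2+\big(z+\beta\sqrt{k/s}\,d'\big)^2$$

in $(z,d')$ has trace $2+\beta^2r/s$ and determinant $1-\beta^2$. Its larger eigenvalue is $\lambda_\beta\ge1$. Hence

$$\Phi(M)\le\max\Big\{\frac{1-\beta^2}\omega,\ \lambda_\beta\Big\}\|M\|^2=(1-\beta)\kappa_\beta\|M\|^2.$$

For the lower bound, note that $z-d=\langle M,\operatorname{diag}(I_r/\sqrt r,\,-I_{n-r}/\sqrt s)\rangle$. Since $r\le s$, the squares of the $k$ largest singular values of this diagonal matrix sum to $2$. Von Neumann's trace inequality gives $\|M\|^2\ge(z-d)^2/2\ge-2zd$. Using $\omega<1$ in (13),

$$\begin{aligned}\Phi(M)&\ge(1-\beta^2)(\|M\|^2-z^2)+(z+\beta d)^2\\&=(1-\beta)\|M\|^2+\beta(1-\beta)(\|M\|^2+2zd)+\beta^2(z+d)^2\\&\ge(1-\beta)\|M\|^2.\end{aligned}$$

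Thus $\delta_k^\star\le\frac{\kappa_\beta-1}{\kappa_\beta+1}+o(1)$.

*Extracting $u$.* In both cases the promise holds with probability $1-o(1)$. Suppose that an algorithm returns $\widehat X$ with $\|\widehat X-X\|\le\sqrt r/4$. Then $\|\widehat X^{\rm av}-uu^T\|\le1/4$. A top left singular vector $\hat u$ of $\widehat X^{\rm av}$ satisfies

$$\tfrac34\le\|(\widehat X^{\rm av})^T\hat u\|\le|\langle\hat u,u\rangle|+\tfrac14.$$

This happens with probability at least $2/3-o(1)$, contradicting Assumption 1. ∎

## Appendix E: Proof of Theorem 3

Suppose that such an algorithm exists. Let $n=m$, $\eta=m^{-3}$ and $J=\lfloor\lceil\log m\rceil^2/2\rfloor$. Form $J$ disjoint pairs of batches, each batch containing at least $m\log m$ equations. We process the pairs independently as follows.

*The instance.* Draw independent Haar orthogonal matrices $O_1,O_2$. Replace each equation $\Gamma$ of batch $l\in\{1,2\}$ by $O_l\Gamma O_l^T$. This gives operators $\mathcal G_1,\mathcal G_2$ as in Lemma 2, with hidden vectors $u_l=O_lu$. Let $\mathcal A$ be the square root of the quadratic form

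$$\|\mathcal A(Z)\|^2=\|Z\|^2+\eta\big(\|\mathcal G_2(Z)\|^2-\|\mathcal G_1(Z)\|^2\big).$$

Since $\mathbb E\|\mathcal G_1\|_{\rm op}^2\le m^2$, this form is positive definite with probability $1-o(1)$. With probability $1-o(1)$ we also have $\langle u_1,u_2\rangle=o(1)$ and, on matrices of rank at most $k$,

$$\|\mathcal A(Z)\|^2=\|Z\|^2+\eta\big((u_1^TZu_1)^2-(u_2^TZu_2)^2\big)+o(\eta)\|Z\|^2.\tag{14}$$

*Good weights exist.* Take $Q_u^2=Q_v^2=I+\frac\eta3(u_1u_1^T-u_2u_2^T)$. Use an orthonormal basis whose first two vectors are within $o(1)$ of $u_1$ and $u_2$. In this basis,

$$\|\mathcal A(Z)\|^2-\|Z\|_Q^2=\eta\sum_{i,j}c_{ij}Z_{ij}^2+o(\eta)\|Z\|^2,$$

where $c_{11}=1-\frac23$, $c_{22}=-1+\frac23$, and every other $c_{ij}$ is $0$ or $\pm\frac13$. Hence $\delta_k^\star\le(\frac13+o(1))\eta$.

*Good weights reveal $u$.* With probability $1-o(1)$, the algorithm returns weights $Q$ with constant $\delta\le(1-\varepsilon/3+o(1))\eta$. Scale each of $Q_u,Q_v$ to have least eigenvalue $1$, and write $Q_u^2=I+\eta F_u$, $Q_v^2=I+\eta F_v$.

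By (14), $\|\mathcal A(ab^T)\|^2$ is within $(1+o(1))\eta$ of $1$ for all unit vectors $a,b$. Varying one of $a,b$ in (4) while fixing the other shows that $0\preceq F_u,F_v\preceq5I$ for large $m$. Put $F=F_u+F_v$. Comparing (4) at $u_1u_1^T$ and $u_2u_2^T$ gives

$$1+\eta\big(u_1^TFu_1-u_2^TFu_2\big)+O(\eta^2)=\frac{\|u_1u_1^T\|_Q^2}{\|u_2u_2^T\|_Q^2}\ge\frac{1-\delta}{1+\delta}\big(1+2\eta-o(\eta)\big).$$

The computable matrix $Y=O_1^TFO_1-O_2^TFO_2$ therefore satisfies

$$u^TYu\ge2\varepsilon/3-o(1).\tag{15}$$

If the form is not positive definite, or the output is not a pair of weights with $F\preceq10I$, set $Y=0$ instead. Then $\operatorname{tr}Y=0$ and $\|Y\|_{\rm op}\le10$ always hold, and (15) holds with probability $1-o(1)$.

*Averaging.* Condition on $u$, and let $\Omega$ be an orthogonal matrix fixing $u$. Replacing $(\Gamma_i,O_1,O_2)$ by $(\Omega\Gamma_i\Omega^T,O_1\Omega^T,O_2\Omega^T)$ preserves the joint law and the operator $\mathcal A$, and it turns $Y$ into $\Omega Y\Omega^T$. So $\mathbb EY$ commutes with every such $\Omega$. Being traceless, it has the form

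$$\mathbb EY=\mu\,(uu^T-I/m),$$

and (15) gives $\mu\ge\varepsilon/2$ for large $m$.

Given $u$, the matrices $Y_1,\dots,Y_J$ from the different pairs are independent, and each is within $20$ of its mean in spectral norm. The matrix Hoeffding inequality [21, Theorem 1.3] gives

$$\Pr\Big\{\Big\|\frac1J\sum_jY_j-\mathbb EY\Big\|_{\rm op}\ge\tau\Big\}\le2m\,e^{-J\tau^2/3200}.$$

This tends to $0$ for every fixed $\tau>0$, because $J/\log m\to\infty$. A top eigenvector of $\frac1J\sum_jY_j$ therefore has correlation $1-o(1)$ with $u$, with probability $1-o(1)$. This contradicts Assumption 1. ∎
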